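# A Short Convergence Proof for Personalized Federated Learning via Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix factorization lets federated clients build personal models from one shared factor. Dadras, Stich and Yurtsever (2025) bound the average squared gradient of such a method, pFL$^{\mathrm{MF}}$. We prove their theorem exactly as stated in a few lines, by rescaling the factors. The proof also shows that their global smoothness assumption is degenerate: a factorized objective that satisfies it and is bounded below is constant. We therefore give a second short proof, which needs smoothness only on a region containing the iterates. It halves the first term of the original bound and weights the clients' gradients by $p^2$, where $p$ is the participation probability. A scalar example shows that this weight is optimal.

## 1 Introduction

Personalized Federated Learning (pFL) trains a separate model for each client while pooling what the clients have in common. Dadras et al. (2025) require the $n$ models to lie in a common subspace. Client $i$, with loss $f_i$, uses the model $\mathbf U\mathbf v_i$, and the objective is

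$$
\psi(\mathbf U,\mathbf V):=F(\mathbf U\mathbf V^\top)=\frac1n\sum_{i=1}^n f_i(\mathbf U\mathbf v_i),
\qquad \mathbf U\in\mathbb R^{d\times r},\quad \mathbf V=[\mathbf v_1,\dots,\mathbf v_n]^\top\in\mathbb R^{n\times r}. \tag{1}
$$

Their Theorem 1 assumes that the partial gradients of $\psi$ are globally Lipschitz. It gives a stationarity bound that does not depend on the participation probability $p$. Two examples suggest a closer look at both features.

**Example 1** (Unbalanced factors). *Let $\psi(u,v)=u^2v^2/2$. Replacing $(u,v)$ by $(u/s,sv)$ preserves the value and multiplies $\partial_u\psi$ by $s$. For a globally smooth function that is bounded below, however, the value controls the gradient.*

**Example 2** (Rare participation). *A client waits about $1/p$ rounds for its first update. If $\mathbf U$ barely moves in that time, the client's gradient barely changes. One should therefore expect a rate that depends on $p$.*

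Our contributions are as follows.

- We prove the theorem of Dadras et al. (2025) with its original hypotheses and constants, for all $p$ (Theorem 1). The proof consists of one gradient step and the rescaling of Example 1.
- We give an independent descent proof that covers nonconstant objectives (Theorem 2). It follows a single path through each round and needs no auxiliary iterates or drift recursion.
- We show that the dependence on $p$ in Theorem 2 is optimal (Proposition 4). In particular, the original bound is false for small $p$ if smoothness is assumed only on a region containing the iterates.

## 2 Related Work

The closest work is Dadras et al. (2025). Their Appendix A.2 compares consecutive iterates by updating the two blocks in both orders, and sums four inequalities. Two steps are not justified when $p<1$. Their (11) averages over participation as if the local iterates were independent of it. Their (16) gives the clients' gradients a coefficient of order $\eta$, whereas the preceding inequalities supply order $\eta p^2$. We use none of their lemmas.

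The failure of global smoothness for factorized objectives is well known. Du et al. (2018) trace it to rescaling of the factors, and Dinh et al. (2017) use the same symmetry to make minima of neural networks arbitrarily sharp. Sun et al. (2024) give a counterexample to smoothness for low-rank adaptation, and Mu & Klabjan (2026) analyze gradient descent on the factors without assuming it. The rescaling idea comes from this literature. We combine it with the classical bound of the gradient by the optimality gap (Nesterov, 2004), which rules out every nonconstant objective (1) that is bounded below.

For general shared and personal variables, Pillutla et al. (2022) analyze FedSim and FedAlt, the latter through virtual iterates in which every client participates. Chen et al. (2023) obtain sharper rates using virtual sequences and a recursion for the local drift. Both papers weight the personal gradients by the sampling fraction. Both also allow local steps on the shared variable, a difficulty absent here. Our second proof uses standard tools from this line of work: splitting a round into its two blocks, and bounding drift by Young's inequality. The final telescoping follows Ghadimi & Lan (2013). The simplification is that one quantity, the length of the local path, controls every error caused by the local steps.

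## 3 Algorithm

We take pFL$^{\mathrm{MF}}$ in the form analyzed by Dadras et al. (2025, Appendix A.1). Fix $p\in(0,1]$, an integer $K\ge1$, and an initial point $(\mathbf U^0,\mathbf V^0)$. Round $t$ draws, independently of the past, a diagonal matrix $\mathbf D_t$ whose diagonal entries are Bernoulli$(p)$ and mark the active clients. Starting from $\mathbf V^t_0=\mathbf V^t$, it computes

$$
\mathbf V^t_{k+1}=\mathbf V^t_k-\eta_v\mathbf D_t\mathbf G^t_k\quad(0\le k<K),\qquad
\mathbf V^{t+1}=\mathbf V^t_K,\qquad
\mathbf U^{t+1}=\mathbf U^t-\eta_u\mathbf H^t. \tag{2}
$$

Here $\mathbf G^t_k$ estimates $\nabla_{\mathbf V}\psi(\mathbf U^t,\mathbf V^t_k)$ and $\mathbf H^t$ estimates $\nabla_{\mathbf U}\psi(\mathbf U^t,\mathbf V^t)$. The step-sizes are always $\eta_u=\eta>0$ and $\eta_v=p\eta/K$.

## 4 Convergence Guarantees

All norms are Frobenius norms. The two assumptions are those of Dadras et al. (2025), with the conditioning made explicit.

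**Assumption 1** (Smoothness). *There are $L_U,L_V\ge0$ such that, for all $(\mathbf U,\mathbf V)$ and $(\mathbf U',\mathbf V')$,*

$$
\begin{aligned}
\|\nabla_{\mathbf U}\psi(\mathbf U,\mathbf V)-\nabla_{\mathbf U}\psi(\mathbf U',\mathbf V')\|&\le L_U\big(\|\mathbf U-\mathbf U'\|+\|\mathbf V-\mathbf V'\|\big),\\
\|\nabla_{\mathbf V}\psi(\mathbf U,\mathbf V)-\nabla_{\mathbf V}\psi(\mathbf U',\mathbf V')\|&\le L_V\big(\|\mathbf U-\mathbf U'\|+\|\mathbf V-\mathbf V'\|\big).
\end{aligned}
$$

*We put $L:=\max\{L_U,L_V\}$.*

**Assumption 2** (Gradient noise). *Given the history before round $t$, the estimate $\mathbf H^t$ is unbiased with mean squared error at most $\sigma^2$. The same holds for $\mathbf G^t_k$, given that history, $\mathbf D_t$, and $\mathbf G^t_0,\dots,\mathbf G^t_{k-1}$.*

Let $F^\star:=\inf\psi$ be the optimal value and $\Delta:=\psi(\mathbf U^0,\mathbf V^0)-F^\star$. Stationarity is measured by

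$$
A_t:=\mathbb E\|\nabla_{\mathbf U}\psi(\mathbf U^t,\mathbf V^t)\|^2,\qquad
B_t:=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla_{\mathbf V}\psi(\mathbf U^t,\mathbf V^t_k)\|^2 .
$$

**Theorem 1** (Dadras et al., 2025, Theorem 1). *Let $\psi$ have the form (1), let Assumptions 1 and 2 hold, and let $2\eta L<1$. Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}(A_t+B_t)\le\frac{2\Delta}{\eta T(1-2\eta L)}+\frac{2\eta L\sigma^2}{1-2\eta L}. \tag{3}
$$

Our proof shows that, under these hypotheses, either $\Delta=\infty$ or $\psi$ is constant. The next theorem avoids this degeneracy by localizing Assumption 1. It also applies to objectives that are not factorized.

**Theorem 2.** *Let $\psi(\mathbf U,\mathbf V)=\frac1n\sum_i\psi_i(\mathbf U,\mathbf v_i)$ with differentiable $\psi_i$. Let $\mathcal U$ and $\mathcal V$ be convex sets, possibly the whole spaces, that almost surely contain all $\mathbf U^t$ and all $\mathbf V^t_k$, respectively. Suppose that Assumption 1 holds on $\mathcal U\times\mathcal V$, that Assumption 2 holds, and that $0<2\eta L<1$. Then, for every $T\ge1$,*

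$$
\frac1T\sum_{t=0}^{T-1}(A_t+p^2B_t)\le\frac{\Delta}{\eta T(1-2\eta L)}+\frac{2\eta L\sigma^2}{1-2\eta L}. \tag{4}
$$

For objective (1), this smoothness hypothesis holds whenever the $f_i$ are twice continuously differentiable and $\mathcal U,\mathcal V$ are bounded. One factor of $p$ in (4) comes from participation and the other from the step-size $\eta_v$. Substituting step-sizes gives the following rates.

**Corollary 3.** *For $T\ge4$ and $\eta=1/(2L\sqrt T)$, the left side of (4) is at most $(4L\Delta+2\sigma^2)/\sqrt T$. For $\sigma=0$ and $\eta=1/(4L)$, it is at most $8L\Delta/T$.*

Inequality (4) implies (3) when $p=1$, and also when $\sigma=0$ and $p\ge1/\sqrt2$. The latter threshold is exact.

**Proposition 4.** *The weight $p^2$ in Theorem 2 cannot be replaced by any larger function of $p$, even for objectives of the form (1) with $K=1$ and $\sigma=0$. For every $p<1/\sqrt2$, some such instance satisfies the hypotheses of Theorem 2 and violates (3).*

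All proofs are in Appendix A.

## 5 Conclusions

The convergence theorem for pFL$^{\mathrm{MF}}$ follows from a rescaling argument, because its hypotheses admit no nonconstant objective that is bounded below. Under local smoothness, a short descent argument gives the $\mathcal O(1/T)$ and $\mathcal O(1/\sqrt T)$ rates, with the optimal weight on the clients' gradients.

Two limitations remain. Theorem 2 assumes that the iterates stay in a region of smoothness. Step-sizes that adapt to the factors, as in Mu & Klabjan (2026), may remove this hypothesis. Also, like the original bound, (4) shows no gain from additional local steps.

## A Theoretical Results

### A.1 Compact Notation

In the proof of Theorem 2 we fix a round and drop the index $t$. The round moves from $(\mathbf U,\mathbf V_0)$ to $(\mathbf U^+,\mathbf V_K)$. Sums over $k$ run from $0$ to $K-1$. Put

$$
x:=\eta L\in(0,\tfrac12),\qquad
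\mathbf a:=\nabla_{\mathbf U}\psi(\mathbf U,\mathbf V_0),\qquad
\mathbf b_k:=\nabla_{\mathbf V}\psi(\mathbf U,\mathbf V_k),\qquad
C:=\frac1K\sum_k\mathbb E\|\mathbf D\mathbf b_k\|^2 .
$$

Thus $C$ is the active clients' share of $B$. The lengths of the server step and of the local path are

$$
h:=\|\mathbf U^+-\mathbf U\|,\qquad \ell:=\sum_k\|\mathbf V_{k+1}-\mathbf V_k\| .
$$

The gradients grow at most linearly on $\mathcal U\times\mathcal V$. By induction the iterates have finite second moments, so all expectations below are finite.

### A.2 Convergence Analysis

**Proof of Theorem 1.** If $F^\star=-\infty$, the right side of (3) is infinite. Otherwise, Lemma 5 and $\eta L\le1$ give, at every point,

$$
F^\star\le\psi\big(\mathbf U-\eta\nabla_{\mathbf U}\psi(\mathbf U,\mathbf V),\mathbf V\big)\le\psi(\mathbf U,\mathbf V)-\frac\eta2\|\nabla_{\mathbf U}\psi(\mathbf U,\mathbf V)\|^2 .
$$

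Apply this at $(\mathbf U/s,s\mathbf V)$ for $s>0$. By (1), the value there is $\psi(\mathbf U,\mathbf V)$, and by the chain rule the partial gradient is $s\nabla_{\mathbf U}\psi(\mathbf U,\mathbf V)$. Hence

$$
\frac{\eta s^2}{2}\|\nabla_{\mathbf U}\psi(\mathbf U,\mathbf V)\|^2\le\psi(\mathbf U,\mathbf V)-F^\star\qquad\text{for all }s>0 .
$$

Letting $s\to\infty$ shows that $\nabla_{\mathbf U}\psi\equiv0$. So $\psi(\mathbf U,\mathbf V)=\psi(\mathbf 0,\mathbf V)=F(\mathbf 0)$ is constant. The left side of (3) is therefore zero, and the right side is nonnegative. □

**Proof of Theorem 2.**

**(A) Descent along one path.** Apply Lemma 5 to the $K$ local steps and then to the server step. Since $\|\nabla_{\mathbf U}\psi(\mathbf U,\mathbf V_K)-\mathbf a\|\le L\ell$,

$$
\begin{aligned}
\psi(\mathbf U,\mathbf V_K)-\psi(\mathbf U,\mathbf V_0)&\le-\eta_v\sum_k\langle\mathbf b_k,\mathbf D\mathbf G_k\rangle+\tfrac L2\ell^2,\\
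\psi(\mathbf U^+,\mathbf V_K)-\psi(\mathbf U,\mathbf V_K)&\le-\eta\langle\mathbf a,\mathbf H\rangle+L\ell h+\tfrac L2h^2 .
\end{aligned}
$$

The matrix $\mathbf D$ is an orthogonal projection. By Assumption 2, the two linear terms thus have expectations $-p\eta C$ and $-\eta A$. The remaining terms sum to at most $L(h^2+\ell^2)$. Assumption 2 and Cauchy–Schwarz give

$$
\mathbb Eh^2\le\eta^2(A+\sigma^2),\qquad
\mathbb E\ell^2\le K\eta_v^2\sum_k\mathbb E\|\mathbf D\mathbf G_k\|^2\le p^2\eta^2(C+\sigma^2). \tag{5}
$$

Write $\delta:=\mathbb E[\psi(\mathbf U,\mathbf V_0)-\psi(\mathbf U^+,\mathbf V_K)]$. Adding the two descent inequalities, taking expectations, and using $p^2\le p$, we get

$$
(1-x)(A+pC)\le\delta/\eta+(1+p^2)x\sigma^2. \tag{6}
$$

**(B) Inactive clients.** Row $i$ of $\nabla_{\mathbf V}\psi$ depends only on $(\mathbf U,\mathbf v_i)$, and inactive clients do not move. Hence $(\mathbf I-\mathbf D)\mathbf b_k=(\mathbf I-\mathbf D)\mathbf b_0$. As $\mathbf b_0$ is independent of $\mathbf D$,

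$$
pB=pC+p(1-p)\,\mathbb E\|\mathbf b_0\|^2=pC+(1-p)\,\mathbb E\|\mathbf D\mathbf b_0\|^2 .
$$

Smoothness gives $\|\mathbf D\mathbf b_0\|\le\|\mathbf D\mathbf b_k\|+L\ell$. Square this using Lemma 6 with $y=px\le1$, average over $k$, and apply (5):

$$
\mathbb E\|\mathbf D\mathbf b_0\|^2\le(1+y)C+(y+y^2)(C+\sigma^2)\le C+px(3C+2\sigma^2).
$$

Therefore $pB\le C+p(1-p)x(3C+2\sigma^2)$. Multiplying by $p$ and using $3p(1-p)\le1$ and $2p^2\le1+p$ yields

$$
p^2B\le(1+x)\,pC+(1-p^2)x\sigma^2. \tag{7}
$$

**(C) Summation.** Since $0<(1-2x)(1+x)\le1-x$, inequalities (7) and (6) give

$$
(1-2x)(A+p^2B)\le(1-x)(A+pC)+(1-p^2)x\sigma^2\le\delta/\eta+2x\sigma^2 .
$$

The decrements $\delta$ of rounds $0,\dots,T-1$ sum to at most $\Delta$. Averaging over the rounds and dividing by $1-2x$ proves (4). □

**Proof of Proposition 4.** Take $n=d=r=K=1$, $\sigma=0$, and $\psi(u,v)=u^2v^2/2$. On $[0,1]\times[0,\frac12]$ the second derivatives $v^2$, $2uv$ and $u^2$ lie in $[0,1]$, so Assumption 1 holds there with $L=1$. Fix $\eta<\frac12$ and start from $(1,\varepsilon)$ with $0<\varepsilon\le\frac12$. Then $\Delta=\varepsilon^2/2$, and the iterates

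$$
u_{t+1}=(1-\eta v_t^2)\,u_t,\qquad v_{t+1}=(1-p\eta D_tu_t^2)\,v_t
$$

stay in this rectangle.

Fix $t$ and one of the finitely many participation patterns up to round $t$. As $\varepsilon\to0$, we have $u_t\to1$ and $v_t/\varepsilon\to\prod_{j<t}(1-p\eta D_j)$. Since $B_t=\mathbb E[u_t^4v_t^2]$, it follows that $B_t/\Delta\to2q^t$, where

$$
q:=\mathbb E(1-p\eta D_0)^2=1-p^2\eta(2-p\eta).
$$

Summing the geometric series,

$$
\lim_{T\to\infty}\lim_{\varepsilon\to0}\ \frac{\eta(1-2\eta)}{\Delta}\sum_{t=0}^{T-1}B_t=\frac{2(1-2\eta)}{p^2(2-p\eta)}. \tag{8}
$$

The right side tends to $1/p^2$ as $\eta\to0$. If (4) held with a weight $w>0$ in place of $p^2$, then (8) would be at most $1/w$ for every $\eta$, forcing $w\le p^2$. If (3) held on all these instances, then (8) would be at most $2$, forcing $p\ge1/\sqrt2$. □

### A.3 Useful Inequalities

The proofs rely on two textbook facts.

**Lemma 5** (Descent lemma). *If $\nabla g$ is $L$-Lipschitz on the segment from $\mathbf z$ to $\mathbf z+\mathbf e$, then*

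$$
g(\mathbf z+\mathbf e)\le g(\mathbf z)+\langle\nabla g(\mathbf z),\mathbf e\rangle+\tfrac L2\|\mathbf e\|^2 .
$$

*Proof.* The error of the linear approximation is $\int_0^1\langle\nabla g(\mathbf z+\tau\mathbf e)-\nabla g(\mathbf z),\mathbf e\rangle\,d\tau\le\int_0^1L\tau\|\mathbf e\|^2\,d\tau$. □

**Lemma 6** (Young's inequality). *For real $\alpha,\beta$ and $y>0$, we have $(\alpha+\beta)^2\le(1+y)\alpha^2+(1+1/y)\beta^2$.*

*Proof.* The right side exceeds the left by $(y\alpha-\beta)^2/y$. □
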